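# FINITE-LENGTH PREDICTION FLOORS: WHAT WRITES AND DECAY ADD TO A ROTOR STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layer of pure rotors in three or four dimensions is known to incur log loss at least $\log 60$ on running products in $S_5$, for fixed weights and in the long-run average. That result has no rate, and it excludes the writes and decay used in trained models.

We prove the floor at finite length for affine rotor layers, uniformly in their weights. With $m$ heads, bounded writes and arbitrary decays in $[0,1]$, every $\Lambda$-Lipschitz decoder has expected loss at position $t$ at least
$$\log 60-C(1+\Lambda)\,t\,\exp\!\big(-c\,(t/m)^{1/7}\big).$$
The constants depend only on the input distribution and its labels. The ratio $t/m$ is the right scale. For polynomial $\Lambda$, a layer with $t/\log^8t$ heads gains asymptotically nothing over parity, while $\lceil t/\log t\rceil$ heads can predict exactly.

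The bound follows from a general principle: a perfect normal subgroup hidden from every single pure head stays hidden, at a uniform rate, from many affine heads. We also derive finite-length floors for non-expansive delta-rule layers and for deep stacks.

## 1 INTRODUCTION

A recurrent layer can predict a running product by composing its inputs, or by storing them and leaving the multiplication to the decoder. For a fixed model at infinite length, only composition matters. At finite length both mechanisms are available, and a lower bound has to control them together.

Anonymous (2026) determined what composition alone achieves for rotor states. With fixed pure $\mathrm{Spin}(3)$ or $\mathrm{Spin}(4)$ heads and a fixed continuous positive decoder, the prefix-averaged loss on $S_5$ converges to a value at least $\log 60$. The proof uses convergence to Haar measure on a compact group determined by the weights. Writes and decay destroy that group structure, and the convergence is not uniform in the weights. The theorem therefore leaves open whether a small affine layer, tuned to a given length, can beat parity there.

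We show that it cannot, unless its decoder is extremely sensitive. Table 1 compares the two statements.

Table 1: Scope of the $\log 60$ floor.

| | Anonymous (2026) | this paper |
|---|---|---|
| dynamics | pure rotations | rotations, writes and decay |
| conclusion | limit of prefix averages | each position, with a rate |
| weights and decoder | fixed | may depend on the length |
| heads | fixed number | up to $t/\log^8t$; optimal up to logarithms |
| tokens shown to the decoder | fixed suffix | all outside one window |
| inputs | i.i.d. | independent, probabilities bounded below |

We make three contributions. The first is a finite-length form of the hidden-fibre principle (Proposition 1). The second is the resulting floor for affine rotor layers (Theorem 1), with a construction showing that its dependence on the head count is nearly optimal. The third extends the rate to matrix-valued decay and to depth (Theorems 2 and 3).

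## 2 AFFINE RECURRENT STATE

### 2.1 INPUTS AND DYNAMICS

Let $H$ be a finite group, $\Sigma$ a finite alphabet, and $\pi:\Sigma\to H$ a map whose image generates $H$. The tokens $x_1,x_2,\dots$ are independent, and every symbol has probability at least $q>0$ at every position. The target is $h_t=\pi(x_t)\cdots\pi(x_1)$.

A *head map* on $\mathbb R^d$ has the form $z\mapsto\lambda Rz+U$, with decay $\lambda\in[0,1]$, rotation part $R\in\mathrm O(d)$ and write $U\in\mathbb R^d$. A *layer* with $m$ heads has state $s_t=(s_t^1,\dots,s_t^m)$ and update
$$s_t^j=\lambda_j(x_t)R_j(x_t)\,s_{t-1}^j+U_j(x_t),\qquad |s_0^j|\le1,\quad |U_j(x)|\le1. \tag{1}$$
The two bounds can always be arranged by rescaling, and the state may grow with $t$. We put $\|s\|=\max_j|s^j|$. Matrices carry the operator norm.

A *rotor layer* takes its rotation parts in $\rho(\mathrm{SU}(2)^2)$, for a fixed continuous orthogonal representation $\rho$. This covers left multiplication by $\mathrm{Spin}(3)$ or $\mathrm{Spin}(4)$ on the Clifford algebra, as well as $\mathrm{SO}(3)$ and $\mathrm{SO}(4)$.

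### 2.2 DECODERS

Fix a position $t$ and a *window* of $\tau\ge1$ consecutive positions in $\{1,\dots,t\}$. Let $y$ list the tokens up to time $t$ that lie outside the window. A decoder assigns a probability vector $p(s,y)$ on $H$ to every $y$ and every state $s$ reachable at time $t$. State-only decoding is the case $\tau=t$. The decoder's modulus of continuity is
$$\omega(\varepsilon)=\max\{|p_h(s,y)-p_h(s',y)|:\ \|s-s'\|\le\varepsilon\},$$
the maximum being over all $h$, $y$ and reachable $s,s'$. The decoder is $\Lambda$-Lipschitz if $\omega(\varepsilon)\le\Lambda\varepsilon$ for all $\varepsilon$. Strict positivity is not required.

Write $\mathrm{Acc}_t=\mathbb E\,p_{h_t}(s_t,y)$ and $\mathrm{Loss}_t=\mathbb E[-\log p_{h_t}(s_t,y)]$. By Jensen's inequality, for $\eta\ge0$,
$$\mathrm{Acc}_t\le 1/K+\eta\quad\Longrightarrow\quad \mathrm{Loss}_t\ge\log K-K\eta. \tag{2}$$

## 3 PREDICTIVE LIMITS AT FINITE LENGTH

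### 3.1 A QUANTITATIVE HIDDEN-FIBRE PRINCIPLE

Extend $\pi$ and a map $T:\Sigma\to\mathrm O(d)$ to the free group $F(\Sigma)$. Following Anonymous (2026), the *hidden fibre* $J(T)$ is the set of $h\in H$ such that $(I,h)$ lies in the closure of $\{(T(w),\pi(w)):w\in F(\Sigma)\}$. By Goursat's lemma and compactness, $J(T)$ is normal in $H$, and $T(w)\mapsto\pi(w)J(T)$ extends to a continuous surjective homomorphism
$$\overline{T(F(\Sigma))}\longrightarrow H/J(T). \tag{3}$$

Let $N\trianglelefteq H$ be perfect. Choose $k\ge1$ such that each element of $N$ is a product of $k$ commutators of elements of $N$, and set
$$\alpha=\frac1{7+2\log_2k}.$$

**Proposition 1 (Uniform finite-length fibre bound).** *Let $\mathcal T\subseteq\mathrm O(d)^\Sigma$ be compact, and suppose $N\subseteq J(T)$ for every $T\in\mathcal T$. There are $C,c>0$, depending only on $\mathcal T,\pi,N,q$, with the following property. For all $m$ and $t$, every window, every layer (1) with all $R_j\in\mathcal T$, and every decoder,*
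$$\mathrm{Acc}_t\le\frac1{|N|}+\varepsilon+\omega(\varepsilon),\qquad \varepsilon=C\,t\exp\!\big(-c(\tau/m)^\alpha\big).$$

The hypothesis concerns one head with no writes or decay. The proof has three steps.

First, iterated commutators give words of length $b^{O(1)}$ that have prescribed labels in $N$ and move every slowly decaying head by less than $e^{-b}$. These words contain inverses, so they need not occur in the input.

Second, we add noise of size $e^{-b}$ to the state. The state can gain only $O(mb)$ entropy and, after forgotten history is discarded, can erase only $O(mb^2)$. At some step the joint law of state and target is therefore almost unchanged by undoing one input and applying another. Repeating this operation along the short words makes the law almost invariant under $N$.

Third, the remaining bias multiplies across consecutive stretches of input.

### 3.2 THE AFFINE ROTOR FLOOR

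For one rotor head the fibre in $S_5$ contains $A_5$, and every element of $A_5$ is a commutator. Proposition 1 therefore applies with $k=1$.

**Theorem 1 (Finite-length floor for affine rotor prediction of $S_5$).** *Let $H=S_5$. There are $C,c>0$, depending only on $\rho,\pi,q$, such that for every rotor layer with $m$ heads, every position $t$, every window of length $\tau$ and every decoder,*
$$\mathrm{Acc}_t\le\frac1{60}+\varepsilon+\omega(\varepsilon),\qquad \mathrm{Loss}_t\ge\log60-60\big(\varepsilon+\omega(\varepsilon)\big),$$
*where $\varepsilon=C\,t\exp\!\big(-c(\tau/m)^{1/7}\big)$.*

The bound is uniform over decays arbitrarily close to one, and over rotations arbitrarily close to a finite or commutative subgroup. In those cases the state itself can mix arbitrarily slowly.

### 3.3 SHARPNESS

The constant $\log60$ is optimal by the construction of Anonymous (2026): record the sign in one head and predict uniformly on its parity class. The dependence on $t/m$ is forced by storage.

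**Proposition 2 (Storing the input).** *For all $m$ and $t$, some $\mathrm{Spin}(3)$ layer with $m$ heads has a state-only decoder with $\mathrm{Loss}_t=0$ and Lipschitz constant $(2|\Sigma|)^{1+t/m}$.*

Thus $\lceil t/\log t\rceil$ heads suffice with a polynomial Lipschitz constant. Taking $m=1$ shows that the exponent $1/7$ cannot be replaced by any number greater than one.

### 3.4 GROWING SUFFIXES, GROWING MODELS AND NOISY STATES

**Corollary 1.** *In the setting of Theorem 1:*

1. *Fix a layer, and let the decoder at position $t$ see all but the first $\lceil\log^8t\rceil$ tokens. If these decoders share a modulus of continuity that tends to zero at zero, then $\liminf_t\mathrm{Loss}_t\ge\log60$.*
2. *Choose a new layer and a new state-only decoder for each $t$, with $m\le t/\log^8t$ and $\Lambda\le t^{O(1)}$. Then $\mathrm{Loss}_t\ge\log60-O(t^{-a})$ for every $a>0$.*
3. *Suppose each state coordinate is observed with independent Gaussian noise of standard deviation $\eta$. Then every measurable prediction rule is correct with probability at most $1/60+(1+\sqrt m/\eta)\,\varepsilon$.*

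A continuous decoder on a compact orbit is uniformly continuous, and a lower bound on the $\liminf$ passes to prefix averages. Part 1 therefore contains the lower bounds in Theorem 1 and Corollary 2 of Anonymous (2026).

On an unbounded state space, plain continuity would not suffice. Add a head that counts positions to the one-head layer of Proposition 2. The reachable states then form a closed discrete set and determine the input, so a continuous decoder can be exact. Rochau (2026, §3.2) makes a similar observation.

## 4 BEYOND ONE ROTOR LAYER

### 4.1 NON-EXPANSIVE AND DELTA-RULE TRANSITIONS

Delta-rule layers contract different directions by different amounts. Siems et al. (2026) exclude exact one-layer $S_5$ tracking under a spectral condition, assuming finitely many reachable states. Their spectral condition already implies the prediction floor, with no assumption on the reachable set.

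**Theorem 2 (Non-expansive heads).** *Let $H=S_5$. Fix a layer of any head dimension in which $\lambda_j(x)R_j(x)$ is replaced by an arbitrary real matrix $M_j(x)$ with $\|M_j(x)\|\le1$. Suppose that some token $x_*$ is labelled by a 5-cycle, and that each $M_j(x_*)$ has at most one conjugate pair of non-real eigenvalues on the unit circle, counted with multiplicity. There are $C,c>0$, depending on the layer, $\pi$ and $q$, such that every decoder $p(s,x_t)$ that is $\Lambda$-Lipschitz on the whole state space satisfies*
$$\mathrm{Acc}_t\le\frac1{60}+C(1+\Lambda)\exp(-c\,t^{1/7}).$$

Every non-expansive diagonal-plus-rank-one matrix satisfies the spectral condition (Siems et al., 2026, §4). This covers the transitions of DeltaNet, Gated DeltaNet and Complex KDA. A product of at most three delta-rule factors also satisfies it, since it differs from the identity by a matrix of rank at most three.

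### 4.2 DEPTH

Two rotor layers can track $S_5$ (Jia, 2026; Shikder et al., 2026), so depth requires a stronger condition on the target.

A *$\Lambda$-Lipschitz stack over $G$*, with $\Lambda\ge1$, has $D$ layers of $m$ heads each. The decay, rotation part and write of each head take values in $[0,1]$, $G$ and the unit ball. They depend on $x_t$ and, in a globally $\Lambda$-Lipschitz way, on the current states of the lower layers. Each head starts in the unit ball, and the decoder sees all layers.

**Theorem 3 (Finite-length floor at depth $D$).** *Let $G\le\mathrm O(d)$ be closed and $N\trianglelefteq H$ perfect. Suppose that no nontrivial quotient of $N$ is a continuous quotient of a closed subgroup of $G$. There are $C,c>0$, depending only on $G,\pi,N,q$, such that every $\Lambda$-Lipschitz stack over $G$ and every decoder satisfy*
$$\mathrm{Acc}_t\le\frac1{|N|}+\varepsilon+\omega(\varepsilon),\qquad \varepsilon=C(4\Lambda t^2)^D\exp\!\big(-c(\tau^{1/D}/m)^\alpha\big).$$

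By Lemma 1 below, this applies to rotor stacks with $H=S_n$ and $N=A_n$ for every $n\ge6$. The floor is then $\log(n!/2)$, which parity attains.

## 5 RELATED WORK

Table 2: The closest results.

| work | setting | conclusion |
|---|---|---|
| Anonymous (2026) | fixed pure compact transitions | asymptotic loss floor |
| Rochau (2026) | continuous stacks with bounded states | classification of exact tracking with a margin |
| Siems et al. (2026) | non-expansive heads, spectral condition, finite reachability | no exact one-layer $S_5$ tracking |
| Zhang & Li (2026) | order-blind predictors, uniform inputs | accuracy ceiling with an exponential rate |
| this paper | affine non-commuting heads, length-dependent weights | loss floor with a rate uniform in the weights |

**Exact tracking.** Shakerinava et al. (2026) classify the groups tracked by diagonal stacks at finite precision. Jia (2026) treats rotation heads with decay and no writes, and Shikder et al. (2026) treat compact channels over general algebras. The cascade theorem of Rochau (2026) allows writes, decay and depth. These classifications concern correctness on every word of every length. Rochau's Corollary 16 also limits the length of exact decision under decay hypotheses, and Chung et al. (2026) study finite horizons caused by accumulated error.

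**Point of departure.** The hidden fibre, the constant $\log60$ and the subgroup argument in Lemma 1 are due to Anonymous (2026). Our contribution is to pass from that qualitative obstruction to an average-case bound at a given length, for all weights at once.

**Almost laws and random walks.** Thom (2013) constructed words that are uniformly close to the identity on a unitary group; see Elkasapy (2016) and Yehuda (2026) for improved rates. Our words must also have prescribed labels and control affine maps. They use the commutator contraction familiar from Thom's work and the Solovay–Kitaev theorem, together with Barrington's (1989) use of commutators as logical gates.

Varjú (2013) proves polylogarithmic spectral-gap bounds for a fixed walk on a compact Lie group with semisimple identity component, which give stretched-exponential equidistribution. The constants there depend on the walk. Deducing approximate invariance from small entropy increments is also a standard idea (Kaimanovich & Vershik, 1983; Benjamini et al., 2015). Proposition 2 is a version of input reconstruction from complex diagonal recurrences (Orvieto et al., 2024).

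## 6 LIMITATIONS

**Rates.** The best exponent in Theorem 1 lies between $1/7$ and $1$, and we do not determine it. The constants come from a compactness argument, so the theorem gives no numerical bound at benchmark lengths. In Theorem 2 they also depend on the weights.

**Scope.** Proposition 1 controls only perfect subgroups of the fibre. Inputs are independent and first-layer updates are token-local. We make no claim about training.

## 7 CONCLUSION

Writes and decay do not remove the $\log60$ floor for a rotor layer. With polynomially Lipschitz decoders, beating parity by a constant at length $t$ requires $t^{1-o(1)}$ heads. Up to logarithmic factors, this is the number needed to store the entire input.

## A FINITE-LENGTH LIMITS AND SUPPORTING PROOFS

Appendices A.1–A.3 supply the subgroup facts, the short words and the entropy estimate. Appendix A.4 proves the results of §3. Appendices A.5 and A.6 prove the two extensions.

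### A.1 Finite quotients of rotor groups

**Lemma 1.** *Let $P\le\mathrm{SU}(2)^2$ be closed, and let $\varphi:P\to Q$ be a continuous surjective homomorphism, where $Q$ is $S_5$ or a non-abelian finite simple group. Then $Q\cong A_5$. Moreover, one coordinate projection maps $P$ onto a binary icosahedral group $2I$, and $\varphi$ is this projection followed by $2I\to2I/\{\pm1\}\cong Q$.*

*Proof.* We follow Anonymous (2026, Lemma 1). The kernels of the two projections are commuting normal subgroups of $P$. No two nontrivial normal subgroups of $Q$ commute, so $\varphi$ kills one kernel. It then factors continuously through a closed subgroup of $\mathrm{SU}(2)$.

These subgroups are the cyclic, binary dihedral and binary polyhedral groups, the circle, its normalizer and $\mathrm{SU}(2)$. Only $2I$ has a non-solvable component group. Its nontrivial quotients are $2I$ and $2I/\{\pm1\}\cong A_5$, and $Q$ has trivial centre. □

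### A.2 Short words with prescribed labels

A *system* $(\mathcal A,\theta,\mathcal U)$ consists of a finite set $\mathcal A$, labels $\theta:\mathcal A\to H$, and a set $\mathcal U\subseteq\mathrm O(d)^{\mathcal A}$. A *section* is a family $u=(u_\nu)_{\nu\in N}$ in $F(\mathcal A)$ with $\theta(u_\nu)=\nu$. For $T\in\mathcal U$ put
$$e_T(u)=\max_\nu\|T(u_\nu)-I\|.$$
A *ratio* is a word $a^{-1}a'$ with $a,a'\in\mathcal A$. The system is *blind* if it has a section $u$, consisting of products of ratios, with $e_T(u)\le1/(64k)$ for all $T\in\mathcal U$.

For each $\nu\in N$ fix an expression $\nu=\prod_{l=1}^k[\nu_l',\nu_l'']$ in $N$. Two sections $u,v$ then give a section
$$(u\star v)_\nu=\prod_{l=1}^k[u_{\nu_l'},v_{\nu_l''}].$$
Orthogonal matrices satisfy $\|[X,Y]-I\|\le2\|X-I\|\|Y-I\|$ and $\|XY-I\|\le\|X-I\|+\|Y-I\|$. Hence $f_T=2k\,e_T$ satisfies
$$f_T(u\star v)\le f_T(u)f_T(v),\qquad f_T(u)\le4k. \tag{4}$$

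**Lemma 2 (One section for all weights).** *Assume the hypotheses of Proposition 1.*

1. *The system $(\Sigma,\pi,\mathcal T)$ has a section $u$ in the commutator subgroup of $F(\Sigma)$ with $e_T(u)\le1/(64k)$ for all $T\in\mathcal T$.*
2. *For some $r$, the block system is blind. Its letters are the positive words of length $r$, with labels and rotation tuples induced by $\pi$ and $\mathcal T$.*

*Proof.*

1. **Combining local sections:** Each $T\in\mathcal T$ has a section with $f_T<1/2$, because $N\subseteq J(T)$. The inequality persists near $T$. By compactness there are sections $u^1,\dots,u^K$ such that each $T$ has $f_T(u^l)<1/2$ for some $l$.

   Apply $v\mapsto v\star v$ to each of them $i\ge1$ times, and combine the $K$ results with $\star$ in any order. By (4), the resulting section has $f_T\le(4k)^{K-1}2^{-2^i}$ for all $T$. Take $i$ large.

2. **Passing to ratios:** Fix $\bar x\in\Sigma$. The words of total exponent zero are generated by the elements $\bar x^{-i-1}x\bar x^i$, with $x\in\Sigma$ and $i\in\mathbb Z$. Replace each $u_\nu$ by $\bar x^{-l}u_\nu\bar x^l$, where $l$ is a large multiple of $|H|$. This preserves the labels and $e_T$, and leaves only generators with $0\le i<r$ for some $r$. Each is a ratio of blocks:
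$$\bar x^{-i-1}x\bar x^i=(\bar x^r)^{-1}(\bar x^{r-i-1}x\bar x^i).$$
□

Put $\beta=\log_2(4k)$, so that $1/\alpha=3+2\beta$.

**Lemma 3 (Affine almost laws).** *For a blind system there is $C_1$ such that, for every $b\ge1$, some section $w$ has the following properties.*

- *Each $w_\nu$ is a product of at most $C_1b^\beta$ ratios.*
- *Let $(A(a))_{a\in\mathcal A}$ be head maps with rotation tuple in $\mathcal U$, decays in $[1/2,1]$ and writes of norm at most $e^b$. Then each $A(w_\nu)$ is an isometry, and $|A(w_\nu)z-z|\le e^{-5b}$ whenever $|z|\le e^b$.*

*Proof.*

1. **Removing decay:** Let $u$ witness blindness and put $v=u\star u$. By (4), $e_T(v)\le1/(64k)$. Scale factors cancel in commutators, so $A(v_\nu)$ is an isometry $z\mapsto Rz+U$. Each $A(a)^{\pm1}$ has linear part of norm at most $2$ and translation of norm at most $2e^b$. Thus $|U|\le C_0e^b$, where $C_0\ge1$ depends only on $v$.

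2. **Rescaling writes:** Put $\varrho=64kC_0e^b$. Represent an isometry by the matrix
$$X=\begin{pmatrix}R&U/\varrho\\0&1\end{pmatrix},$$
acting on $(z/\varrho,1)$. For a section whose values are isometries, let $E$ be the largest of the corresponding norms $\|X-I\|$. Then $E(v)\le1/(32k)$.

3. **Squaring the error:** Suppose a section has $E\le1/(32k)$. Its matrices satisfy $\|X^{-1}\|\le2$, so
$$\|[X,Y]-I\|=\|(XY-YX)X^{-1}Y^{-1}\|\le8E^2.$$
A product of $k$ such commutators is within $(1+8E^2)^k-1\le16kE^2$ of $I$. Therefore $i$ applications of $v\mapsto v\star v$ give $16kE\le2^{-2^i}$, and multiply the largest number of ratios by at most $(4k)^i$.

   A point with $|z|\le\varrho$ moves by at most $2\varrho E$. The least $i$ with $2\varrho\,2^{-2^i}\le e^{-5b}$ has $2^i=O(b)$, so $(4k)^i=O(b^\beta)$. □

### A.3 Entropy and invariance

Let $\mathsf u$ be the uniform law on $N$, and let $\|\cdot\|_1$ denote the total variation norm, without a factor $1/2$. For a random $g\in H$ with conditional law $\mu_Y$ given an observation $Y$, define the *defect*
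$$\Delta(g\mid Y)=\mathbb E\,\|\mu_Y-\mathsf u*\mu_Y\|_1.$$
This is the distance between the laws of $(Y,g)$ and $(Y,\nu g)$, for an independent uniform $\nu\in N$. Since $N$ is normal, $\mathsf u$ is a central idempotent for convolution on $H$. We use four consequences.

- **(D1)** If $(Y',h,h')$ is a function of $Y$ and of randomness independent of $(Y,g)$, then $\Delta(hgh'\mid Y')\le\Delta(g\mid Y)$. This follows from centrality and convexity.
- **(D2)** Changing the law of $(Y,g)$ by $\eta$ in $\|\cdot\|_1$ changes the defect by at most $2\eta$.
- **(D3)** Every measurable probability vector $p(Y)$ satisfies $\mathbb E\,p_g(Y)\le1/|N|+\Delta(g\mid Y)$, because $\mathbb E\,p_{\nu g}(Y)\le1/|N|$.
- **(D4)** If $\mu=\mu_K*\dots*\mu_1$, then $\|\mu-\mathsf u*\mu\|_1\le\prod_l\|\mu_l-\mathsf u*\mu_l\|_1$. Indeed, $\mu-\mathsf u*\mu$ is the convolution of the measures $\mu_l-\mathsf u*\mu_l$.

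Two balls of radius $\sigma$ centred at $z,z'$ contain a common ball of radius $\sigma-|z-z'|/2$, when this is positive. Their uniform laws therefore satisfy
$$\|\mathrm{Unif}\,B(z,\sigma)-\mathrm{Unif}\,B(z',\sigma)\|_1\le d\,|z-z'|/\sigma. \tag{5}$$

Fix a blind system and $q'>0$. A *noisy chain at scale $b$* has $m\le e^b$ heads, starts from a deterministic $Z_0$ and $g_0=1$, and evolves by
$$Z_i^j=A_{ij}(a_i)Z_{i-1}^j+\xi_i^j,\qquad g_i=o_i\,\theta(a_i)\,g_{i-1}\qquad(1\le i\le n).$$
Its ingredients are as follows.

- Each letter $a_i$ takes every value in $\mathcal A$ with probability at least $q'$.
- Each $\xi_i^j$ is uniform on the centred ball of radius $\sigma=e^{-b}$. All letters and noise vectors are independent.
- The offsets $o_i\in H$ and the head maps $A_{ij}(a)$ are deterministic. For each $(i,j)$, the rotation tuple of $A_{ij}$ lies in $\mathcal U$.
- The writes satisfy
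$$\|Z_0\|+\sum_{i=1}^n\Big(\sigma+\max_{j,a}|U_{ij}(a)|\Big)\le e^b. \tag{6}$$

By (6), every head has norm at most $e^b$, both before and after noise is added.

**Lemma 4 (Constant defect).** *There are $b_0\ge1$ and $C_2$, depending only on the system, $N$ and $q'$, such that every noisy chain with $b\ge b_0$ and $n\ge C_2mb^{2+2\beta}$ has $\Delta(g_n\mid Z_n)\le1/2$.*

*Proof.*

1. **Discarding forgotten decay:** Put $\kappa_{ij}=\mathbb E[1-\lambda_{ij}(a_i)]$. For each head with $\sum_i\kappa_{ij}>5b+1$, let $i_j$ be the largest index with $\sum_{i>i_j}\kappa_{ij}\ge5b$. Replace its decays at steps $i\le i_j$ by one. The result is again a noisy chain.

   Run both chains with the same letters and noise. The difference in a modified head is at most $2e^b$ at time $i_j$, and is then multiplied by $\prod_{i>i_j}\lambda_{ij}(a_i)$. This product has expectation $\prod_{i>i_j}(1-\kappa_{ij})\le e^{-5b}$.

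   Condition on everything except the last noise vectors and apply (5). The two laws of $(Z_n,g_n)$ differ by at most $2md\,e^{-3b}\le2d\,e^{-2b}$. By (D2), at a cost of $4d\,e^{-2b}$ in the defect we may assume
$$\sum_i\kappa_i\le(5b+1)m,\qquad\text{where }\kappa_i=\sum_j\kappa_{ij}. \tag{7}$$

2. **The entropy budget:** Let $Y_i=(Z_i,g_i)$, and let $\mathsf H$ denote entropy with respect to Lebesgue measure times counting measure. For $i\ge1$, the law of $Y_i$ has bounded density and bounded support. If $V$ is the logarithm of the volume of a ball of radius $\sigma$, then
$$mV\le\mathsf H(Y_i)\le m(V+2db)+\log|H|. \tag{8}$$

   Fix $i\ge2$ and $a\in\mathcal A$. Let $\mathcal F=\{j:\lambda_{ij}(a)<1/2\}$, and let a prime denote deletion of the heads in $\mathcal F$. Given $a_i=a$ and the noise, $Y_i'$ is an invertible image of $Y'_{i-1}$ with Jacobian $\prod_{j\notin\mathcal F}\lambda_{ij}(a)^d$. Each head in $\mathcal F$ receives fresh noise of entropy $V$. The chain rule, and the fact that conditioning reduces entropy, give
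$$\mathsf H(Y_i\mid a_i=a)\ge\mathsf H(Y_{i-1}')+d\sum_{j\notin\mathcal F}\log\lambda_{ij}(a)+|\mathcal F|V,$$
$$\mathsf H(Y_{i-1})\le\mathsf H(Y'_{i-1})+|\mathcal F|(V+2db).$$
   Use $\log(1/\lambda)\le2(1-\lambda)$ outside $\mathcal F$ and $1\le2(1-\lambda)$ inside it, and average over $a$. This yields
$$\delta_i:=\mathsf H(Y_i)-\mathsf H(Y_{i-1})+4db\,\kappa_i\ge0.$$
   By (7) and (8), $\sum_{i=2}^n(\delta_i+\kappa_i)\le C'mb^2$, where $C'$ depends only on $d$ and $|H|$. Fix an index $i\ge2$ with
$$\delta_i+\kappa_i\le\delta:=\frac{C'mb^2}{n-1}.$$

3. **Invariance under ratios:** For large $C_2$ we have $\delta\le q'/2$, so $\lambda_{ij}(a)\ge1/2$ for all $j$ and $a$. The maps
$$\Phi_a(z,g)=\big((A_{ij}(a)z^j)_j,\ o_i\theta(a)g\big)$$
   are then bijections. The mutual information between $Y_i$ and the fresh randomness satisfies
$$I(Y_i;a_i,\xi_i)=\mathsf H(Y_i)-\mathsf H(Y_{i-1})+d\sum_j\mathbb E\log\frac1{\lambda_{ij}(a_i)}\le\delta_i\le\delta.$$

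   Let $\mu$ be the law of $Y_{i-1}$. Given $(a_i,\xi_i)=(a,\xi)$, the law of $Y_i$ is $\Phi_a\mu$ translated by $\xi$. By the inequalities of Pinsker and Jensen, its mean distance from the unconditional law is at most $\sqrt{2\delta}$. Choose one $\xi$ for which the average over $a$ obeys this bound. Translation preserves distances, so $\|\Phi_a\mu-\Phi_{a'}\mu\|_1\le\sqrt{2\delta}/q'$. Equivalently,
$$\|\Phi_a^{-1}\Phi_{a'}\mu-\mu\|_1\le\sqrt{2\delta}/q'\qquad(a,a'\in\mathcal A). \tag{9}$$

4. **Invariance under $N$:** Evaluate the word $w_\nu$ of Lemma 3 on the maps $\Phi_a$. The offset cancels in each ratio, so the result is
$$\Psi_\nu(z,g)=\big((A_{ij}(w_\nu)z^j)_j,\ \nu g\big).$$
   Bijections preserve $\|\cdot\|_1$. Telescoping (9) therefore gives $\|\Psi_\nu\mu-\mu\|_1\le C_1b^\beta\sqrt{2\delta}/q'$.

   Since $i-1\ge1$, the law $\mu$ is a mixture of laws with a fixed label and with independent heads uniform on balls of radius $\sigma$. The centres have norm at most $e^b$. Each $A_{ij}(w_\nu)$ is an isometry that moves a centre by at most $e^{-5b}$. By (5), $\Psi_\nu\mu$ is within $md\,e^{-4b}\le d\,e^{-3b}$ of the law of $(Z_{i-1},\nu g_{i-1})$.

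   Average over $\nu$, pass to time $n$ by (D1), and restore the cost of step 1:
$$\Delta(g_n\mid Z_n)\le C_1b^\beta\sqrt{2\delta}/q'+d\,e^{-3b}+4d\,e^{-2b}.$$
   Since $\delta\le2C'/(C_2b^{2\beta})$, this is at most $1/2$ for large $C_2$ and $b_0$. □

**Lemma 5 (Exponentially small defect).** *There is $C_3$, with the same dependence as $C_2$, such that $b\ge b_0$ and $n\ge C_3mb^{1/\alpha}$ imply $\Delta(g_n\mid Z_n)\le e^{-2b}$.*

*Proof.* For large $C_3$, the chain can be cut into $K=\lceil3b\rceil$ pieces, each long enough for Lemma 4. Each piece, started from any attainable state, satisfies (6).

The label of a piece and its final state are functions of its initial state and fresh randomness. Given all boundary states, the $K$ labels are therefore independent, and the law $\mu_l$ of the $l$-th label depends only on the two adjacent boundary states.

Put $X_l=\|\mu_l-\mathsf u*\mu_l\|_1$. By Lemma 4, $X_l$ has conditional expectation at most $1/2$ given the boundary states up to the start of piece $l$. Now (D1), (D4) and successive conditioning give
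$$\Delta(g_n\mid Z_n)\le\mathbb E\prod_lX_l\le2^{-K}\le e^{-2b}.$$
□

### A.4 The prediction bounds

*Proof of Proposition 1.*

1. **Parameters:** Use the block system of Lemma 2, with $q'=q^r$. Put $b=c(\tau/m)^\alpha$ with $c\le1$, and $C=2\max(3,e^{b_0})$, so that $\varepsilon=Cte^{-b}$. We may assume $\varepsilon<1$. Then $b\ge b_0$, $e^b\ge3t$ and $m\le\tau\le e^b$. Since $\tau=c^{-1/\alpha}mb^{1/\alpha}$, a small enough $c$ ensures $n:=\lfloor\tau/r\rfloor\ge C_3mb^{1/\alpha}$.

2. **A nearby noisy state:** Add fresh noise of radius $\sigma=e^{-b}$ to each head after each of the first $n$ blocks of $r$ tokens in the window. Call the final state $\tilde s_t$. Head maps are non-expansive, so $\|\tilde s_t-s_t\|\le t\sigma\le\varepsilon/2$.

   Condition on all tokens outside those blocks. The evolution across the blocks is a noisy chain, and the left side of (6) is at most $1+2t$. Lemma 5 and (D1) give $\Delta(h_t\mid\tilde s_t,y)\le e^{-2b}\le\varepsilon$.

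3. **Returning to the decoder:** Let $s'$ be a state reachable at time $t$ that is nearest to $\tilde s_t$, with ties broken in a fixed order. Then $\|s'-s_t\|\le\varepsilon$. By (D3),
$$\mathrm{Acc}_t\le\mathbb E\,p_{h_t}(s',y)+\omega(\varepsilon)\le1/|N|+\varepsilon+\omega(\varepsilon).$$
□

*Proof of Theorem 1.* Take $\mathcal T=\rho(\mathrm{SU}(2)^2)^\Sigma$. If some $J(T)$ were trivial, pulling (3) back through $\rho$ would contradict Lemma 1. Every nontrivial normal subgroup of $S_5$ contains $A_5$, so $A_5\subseteq J(T)$.

A double transposition is a commutator in a copy of $A_4$. An element of odd order in $A_5$ equals $g^2$ for some $g$ that is conjugate to $g^{-1}$ in $A_5$, so it too is a commutator. Thus $k=1$. Apply Proposition 1 and (2). □

*Proof of Proposition 2.* Put $B=2|\Sigma|$, and code the symbols bijectively by numbers $u(x)\in\{0,1,\dots,|\Sigma|-1\}/|\Sigma|$. Work in a complex plane inside the quaternions, and let $\zeta$ be a primitive $m$-th root of unity. Take $s_0=0$, $\lambda=B^{-1/m}$, $R_j=\zeta^j$ and $U_j(x)=u(x)$. For $0\le r<m$,
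$$\frac1m\sum_{j=1}^m\zeta^{-jr}s_t^j=\lambda^r\sum_{l\ge0:\ r+lm<t}B^{-l}\,u(x_{t-r-lm}).$$
Given two different strings, choose a residue $r$ at which they differ and the least corresponding $l$. The right sides differ by at least
$$\frac{\lambda^{r+lm}}{|\Sigma|}\Big(1-\frac{|\Sigma|-1}{B-1}\Big)\ge B^{-1-t/m}.$$
The two states are at least this far apart. Hence the decoder that outputs the correct product is well defined and $B^{1+t/m}$-Lipschitz. □

*Proof of Corollary 1.* In parts 1 and 2, $(\tau/m)^{1/7}$ is at least a constant times $(\log t)^{8/7}$, so $\varepsilon$ decays faster than every power of $t$. In part 3, averaging the rule over the Gaussian noise gives a $(\sqrt m/\eta)$-Lipschitz decoder, by Pinsker's inequality. □

### A.5 Non-expansive heads

The next lemma is a compact-group counterpart of the finite obstruction of Siems et al. (2026).

**Lemma 6.** *Let $P\le\mathrm O(d)$ be closed and $\varphi:P\to S_5$ a continuous surjective homomorphism. If $\varphi(g)$ is a 5-cycle, then $g$ has at least two conjugate pairs of non-real eigenvalues, counted with multiplicity.*

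*Proof.* Suppose not. Then $g_1=g^2$ is a rotation of a single plane, and $\varphi(g_1)$ is a 5-cycle. Choose a 5-cycle outside $\langle\varphi(g_1)\rangle$. After squaring it if necessary, it is not conjugate to $\varphi(g_1)$ in $A_5$. It is conjugate to $\varphi(g_1)$ in $S_5$, so it equals $\varphi(g_2)$ for a conjugate $g_2$ of $g_1$ in $P$. The two 5-cycles generate $A_5$.

After adding fixed coordinates if necessary, $g_1$ and $g_2$ act on a common four-dimensional subspace and fix its orthogonal complement. Identify this subspace with the quaternions. Lift $\overline{\langle g_1,g_2\rangle}\le\mathrm{SO}(4)$ to $\mathrm{SU}(2)^2$, where $(z_1,z_2)$ acts by $v\mapsto z_1vz_2^{-1}$.

This map has trace $4\operatorname{Re}z_1\operatorname{Re}z_2$. If it fixes a nonzero vector, then $z_1$ and $z_2$ are conjugate and have equal real parts. Both $g_1$ and $g_2$ have nonzero fixed vectors, and their traces agree. Thus all coordinates of their lifts have the same absolute real part.

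By Lemma 1, $\varphi(g_1)$ and $\varphi(g_2)$ correspond, under an isomorphism, to icosahedral rotations through the same angle. Such rotations are conjugate in the icosahedral group, a contradiction. □

*Proof of Theorem 2.*

1. **Splitting a head:** We use the finite-dimensional form of the decomposition of de Leeuw & Glicksberg (1961). Let $E$ be the set of $v$ with $|M(w)v|=|v|$ for all positive words $w$. It is the intersection of the kernels of the positive semidefinite matrices $I-M(w)^\top M(w)$, and hence a subspace. Each $M(x)$ maps $E$ isometrically onto itself. Since $M(x)^\top M(x)$ is the identity on $E$, we have $M(x)^\top E=E$. Thus $E^\perp$ is also invariant.

2. **The complement forgets:** By finite dimensionality, the words of some single length $r$ already define $E$. By compactness, $\sum_{|w|=r}(1-|M(w)v|^2)\ge\eta>0$ for all unit vectors $v\in E^\perp$. The transitions of any $r$ consecutive tokens therefore multiply expected squared norms in $E^\perp$ by at most $1-q^r\eta$.

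   Assume $t\ge2$. Define $\hat s_t$ by resetting the $E^\perp$ component of every head to zero at time $\lfloor t/2\rfloor$. Then $\mathbb E\|s_t-\hat s_t\|\le C'te^{-c't}$ for some $C',c'>0$.

3. **The isometric part:** Take the window $\{1,\dots,\lfloor t/2\rfloor\}$. Then $\hat s_t=s_t^E+f(y)$ for some function $f$. Here $s^E$ is a layer (1) with decay one, rotation parts $R_j(x)=M_j(x)|_{E_j}\oplus I$, and writes and initial states projected onto $E_j$.

   The matrix $R_j(x_*)$ has at most one non-real pair of eigenvalues. Lemma 6 and (3) give $J(R_j)\ne1$, so $A_5\subseteq J(R_j)$. Apply Proposition 1 with $\mathcal T=\{R_1,\dots,R_m\}$ to the $\Lambda$-Lipschitz decoder $p(s+f(y),x_t)$. Add the error $\Lambda C'te^{-c't}$, and absorb the factors of $t$ by decreasing $c$ and increasing $C$. □

### A.6 Deep stacks

Once we condition on the lower layers at block boundaries, whole blocks act as independent letters for the next layer. This is why noisy chains were allowed time-dependent maps and offsets.

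*Proof of Theorem 3.*

1. **Two blind systems:** For $T\in G^\Sigma$, the map (3) exhibits $N/(N\cap J(T))$ as a continuous quotient of a closed subgroup of $G$. Hence $N\subseteq J(T)$, and Lemma 2 gives a blind block system of some length $r$.

   The same argument applies with target group $N$, alphabet $N$ and identity labels. Lemma 2(1) then gives a section that is small on all of $G^N$. Substitute the ratio $\mathbf 1^{-1}a$ for each letter $a$, where $\mathbf 1$ is the letter naming the identity. The labels are unchanged, and $(T(\mathbf1)^{-1}T(a))_a$ again lies in $G^N$. Thus $(N,\text{inclusion},G^N)$ is blind. Choose $b_0$ and $C_3$ valid for both systems, with $q'=q^r$ and $q'=1/|N|$ respectively.

2. **Noise at several scales:** Put $b=c(\tau^{1/D}/m)^\alpha$, take $C$ as in Appendix A.4, and assume $\varepsilon<1$. As before, $b\ge b_0$ and $e^b\ge3t\ge m$. Let $n=\lceil C_3mb^{1/\alpha}\rceil$. For small $c$ we have $rn\le\tau^{1/D}$, and so $rn^D\le\tau$.

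   Condition on all tokens except the first $rn^D$ in the window. Divide these into nested *level-$l$ blocks* of length $rn^l$, for $0\le l\le D$. Add fresh noise of radius $\sigma=e^{-b}$ to each head of layer $l$ at the end of every level-$(l-1)$ block.

   Let $E_l$ be the largest resulting error in layers $1,\dots,l$ up to time $t$. An unperturbed head has norm at most $t$ before each update. The Lipschitz assumption therefore gives $E_1\le t\sigma$ and $E_l\le3\Lambda t^2E_{l-1}+t\sigma$. Hence $E_D\le(4\Lambda t^2)^D\sigma\le\varepsilon/2$.

3. **The inductive claim:** Start a level-$l$ block from any attainable state of layers $1,\dots,l$. We claim that the defect of its label, given the final states of those layers, is at most
$$\eta_l=(3n)^{l-1}e^{-2b}.$$
   For $l=1$ this is Lemma 5.

   For $l>1$, let $\mathcal B$ list the states of the layers below $l$ at the boundaries of the $n$ sub-blocks. Let $\gamma_i$ be the label of sub-block $i$, and let $A_i$ be the tuple of composite head maps that it applies to layer $l$. The pair $(A_i,\gamma_i)$ and the next lower boundary state are functions of the previous lower boundary state, fresh tokens and fresh lower-layer noise. The pairs $(A_i,\gamma_i)$ are therefore independent given $\mathcal B$. The noise of layer $l$ is independent of these pairs and of $\mathcal B$.

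   Let $\mu_i$ be the law of $\gamma_i$ given $\mathcal B$. It depends only on the two adjacent boundary states, so induction gives $\mathbb E\|\mu_i-\mathsf u*\mu_i\|_1\le\eta_{l-1}$.

4. **Replacing blocks by uniform letters:** Given $\mathcal B$, draw each $\gamma_i$ from $\mathsf u*\mu_i$ instead. Then draw $A_i$ from its original conditional law given $(\mathcal B,\gamma_i)$, using identity maps if $\mu_i(\gamma_i)=0$. This changes the joint law by at most $n\eta_{l-1}$.

   The new experiment can be realized as follows. Independently for each $i$, draw three independent objects: an offset $o_i\sim\mu_i$, a uniform $a_i\in N$, and a table containing, for each $\gamma\in H$, a sample of $A_i$ given $\gamma_i=\gamma$. Set $\gamma_i=o_ia_i$ and read $A_i$ from the table.

   Conditional on $\mathcal B$, the offsets and the tables, layer $l$ is a noisy chain over $(N,\text{inclusion},G^N)$. The left side of (6) is at most $1+2t$. By Lemma 5, (D1) and (D2), the original defect is at most $e^{-2b}+2n\eta_{l-1}\le\eta_l$. This proves the claim.

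5. **Decoding:** We have $\eta_D\le3^Dte^{-2b}\le\varepsilon$. By (D1), the noisy final state $\tilde s_t$ satisfies $\Delta(h_t\mid\tilde s_t,y)\le\varepsilon$, and by step 2 it is within $\varepsilon/2$ of $s_t$. Step 3 of the proof of Proposition 1 completes the argument. □
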